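# Two Unconstrained Inputs Suffice for Almost Sure Safe Learning under Nondegenerate Gaussian Process Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe online learning for unknown control-affine systems usually starts from a valid control barrier function (CBF) or a backup controller. We ask when neither is needed. The entries of the dynamics are independent Gaussian processes with $C^{1,\alpha}$ sample paths and a stationary kernel whose spectral density is locally bounded below. The state is measured exactly and has any dimension $n\ge2$. With $m\ge2$ unconstrained inputs, an event-triggered filter started inside a smooth compact set keeps the state in that set forever with probability one. Almost surely, it uses bounded inputs, finitely many model updates, and a positive minimum inter-event time. With one input, even a controller that knows the dynamics fails with positive probability. For centered priors, $m\ge2$, and an input bound $U$, we also estimate the least failure probability that a learning controller can achieve. It is $\exp(-\Theta(\log^2U/\log\log U))$ for the squared exponential kernel. For Matérn kernels of smoothness $\nu>1$ it is stretched exponential, and it is $\exp(-\Theta(U^{2/(2\nu+1)}))$ when $m\ge n$.

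**Index Terms.** Control barrier functions, event-triggered learning, Gaussian processes, input constraints, underactuated systems.

## I. Introduction

A control barrier function reduces safety to a pointwise inequality on the input [2]. If the dynamics are unknown, a Gaussian process (GP) can be used to learn the coefficients of this inequality online. The method presupposes that the true inequality is feasible, which is itself an assumption about the unknown dynamics.

This assumption can conflict with the GP prior. Suppose that the safe set is a ball and that there are fewer inputs than states. With positive prior probability, the drift lies outside the range of the input matrix throughout the ball. No Lipschitz feedback then makes the ball invariant, because Brouwer's theorem would give an equilibrium. Such obstructions are studied in [7]. For these plants, no amount of data makes the CBF inequality feasible. We show that they can nevertheless be kept safe.

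*Related Work:* Lederer, Begzadić, Hirche, Cortés, and Herbert [1], building on [3], show that finite excitation at triggering times preserves the feasibility of a learned CBF condition with high probability. They require a valid CBF and an initially feasible model, and they leave unknown CBFs and input constraints open. Capone et al. [4] remove the initial model and allow compact input sets, but assume a CBF that is valid with a margin. Prajapat et al. [5] learn dynamics safely from a known invariant set and terminal policy. Saligrama [6] derives regret lower bounds from the information available before an irreversible action.

Several of our tools are classical. Conjugating one flow by another underlies the orbit theorem [8], and moving out and back is the idea of the return method [9]. Pairs of smooth vector fields are generically controllable [10]. Oscillatory inputs are used without a model in extremum seeking [11], including for nonholonomic systems under Lie bracket conditions [12]. Discarding falsified candidates comes from switching adaptive control [13], [14]. Here no rank condition is assumed, and iterated Lie brackets need not exist. Our probability estimates use the covering idea of Bulinskaya's lemma [15], Bauerschmidt's finite-range decomposition [16], and small-ball estimates of the kind in [17].

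*Contribution:* Under the GP priors and exact state measurements specified in Section II, we prove the following.

- With at least two unconstrained inputs, every smooth compact constraint can be enforced almost surely from its interior, without a CBF, a backup controller, or initial data. One input does not suffice.
- For centered priors and at least two bounded inputs, we give upper and lower bounds on the optimal failure probability. The orders of the exponents match for the squared exponential kernel in all dimensions, and for Matérn kernels when $m\ge n$.
- The almost sure guarantee extends to underactuated second-order systems with known kinematics, for constraints compatible with those kinematics.

*Outline:* Section II states the problem. Section III presents the filter and the results. Section IV works through an example, and Section V concludes. All proofs are in the Appendix.

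## II. Problem Formulation and Preliminaries

### A. Notation

We write $|\cdot|$ for Euclidean and operator norms, $e_i$ for coordinate vectors, $[\cdot]_\alpha$ for the Hölder seminorm, and $\sigma_{\min}$ for the smallest singular value. Positive constants $c,C$ may change from line to line. They depend only on the dimensions, the prior, and the data $\psi,x_0,\mathcal X,r,\alpha$ below. The relation $\asymp$ means equality up to such constants.

### B. Problem Setting

Consider
$$\dot x=f(x)+G(x)u,\qquad x(0)=x_0, \tag{1}$$
with $x\in\mathbb R^n$, $n\ge2$, and $u\in\mathbb R^m$. The columns of $G$ are $g_1,\dots,g_m$, and we call $(f,G)$ the plant. A trajectory is *safe* if it exists and lies in $\mathcal C=\{\psi\ge0\}$ for all $t\ge0$.

**Assumption 1.** The function $\psi$ is known and $C^2$, the set $\mathcal C$ is compact, $\nabla\psi\ne0$ on $\{\psi=0\}$, and $\psi(x_0)>0$.

Nothing here relates $\psi$ to the plant. Fix a closed ball $\mathcal X$ containing the unit neighborhood of $\mathcal C$, and scale $\psi$ so that $|\nabla\psi|,|D^2\psi|\le1$ on $\mathcal X$. Fix $0<r\le\min\{1,\psi(x_0)\}$ such that $\nabla\psi\ne0$ on $\{0\le\psi\le r\}$. The filter will act only in this layer, and $r$ can be arbitrarily small.

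**Assumption 2.** The entries of $f$ and $G$ are independent GPs with $C^2$ means. Their covariances are positive multiples of a stationary kernel $k$, whose spectral density has a positive lower bound on every bounded set. The sample paths are locally $C^{1,\alpha}$ for a known $\alpha\in(0,1)$.

The $C^4$ kernels of [1] give this path regularity with $\alpha=1/2$. The assumption covers the squared exponential kernel. It also covers the Matérn kernels with $\nu>1$, for which we take $\alpha=\min\{1,\nu-1\}/2$. As in [4], the prior is placed on the entries of the plant, whereas [1] places it on the coefficients of the CBF condition. All probabilities include the draw of the plant.

**Assumption 3.** The state is measured exactly, so triggering conditions on it can be monitored continuously.

Our controllers use no derivative measurements. For lower bounds we allow much more information.

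**Definition 1 (Learning controller).** A learning controller measurably assigns an input signal to each plant and each value of an independent random seed, subject to one restriction. If a second plant agrees with the first on a neighborhood of the first plant's trajectory $x([0,t])$, then for the same seed the two inputs agree on $[0,t]$.

Such a controller may observe $f$, $G$, and all their existing derivatives exactly along its past trajectory.

Given a locally Lipschitz nominal law $\pi_{\rm nom}$, we seek a safe learning controller that applies $\pi_{\rm nom}$ whenever $\psi(x)\ge r$.

## III. Safe Control without a Valid Barrier Function

### A. Virtual Inputs

For $M\ge1$, call a plant *$M$-bounded* if
$$|f|,\ |g_i|,\ |Dg_i|,\ [Dg_i]_\alpha\le M\quad\text{on }\mathcal X,\qquad i=1,2.$$
Let $\varphi^i_t$ be the flow of $g_i$, and put $i'=3-i$. Following $g_i$, then $g_{i'}$, then $-g_i$ produces the map $\varphi^i_{-t}\circ\varphi^{i'}_s\circ\varphi^i_t$. As a function of $s$, this is a flow. Its generator and its effect on $\psi$ are
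$$X_{i,t}(x)=D\varphi^i_t(x)^{-1}g_{i'}(\varphi^i_t(x)),\qquad b_{i,t}(x)=\nabla\psi(x)^TX_{i,t}(x). \tag{2}$$

Each $t$ thus supplies a virtual input. Conditionally on $g_i$, the coefficient $b_{i,t}(x)$ is a linear function of the Gaussian vector $g_{i'}(\varphi^i_t(x))$. If $g_i(x)\neq0$, different small values of $t$ evaluate $g_{i'}$ at different points. Two inputs therefore provide arbitrarily many jointly nondegenerate coefficients, and only one of them has to be nonzero.

For $\Delta,\eta\in(0,1]$, set
$$N=2\lceil n/\alpha\rceil,\qquad T=\frac{\Delta}{16M},\qquad t_l=\frac{lT}{N},\quad l=1,\dots,N.$$

**Definition 2 (Valid level).** A level $\ell\in(0,r)$ is *valid* for $(\Delta,M,\eta)$ if $\max_{i,l}|b_{i,t_l}(x)|\ge\eta$ at every $x$ with $\psi(x)=\ell$.

### B. Event-Triggered Learning of Maneuvers

The controller runs in stages. A stage has parameters $(\ell,\Delta,M,\eta)$ with $\Delta\le\ell<r-\Delta$, from which it computes
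$$\rho=\Big(\frac{\eta}{32M}\Big)^{1/\alpha},\quad s=\min\Big\{T,\frac{\rho}{2M}\Big\},\quad \theta=\frac{s\eta}{4},\quad a=\frac{2Ne^{2N}}{\theta}. \tag{3}$$
In particular,
$$a\le C\big(M/(\Delta\eta)\big)^{1+1/\alpha}. \tag{4}$$

The *maneuver* $(i,l,\pm)$ has three legs. It applies $ae_i$ for time $t_l/a$, then $\pm ae_{i'}$ for time $s/a$, then $-ae_i$ for time $t_l/a$. Its *opposite* is $(i,l,\mp)$.

> **Algorithm 1: One stage of the safety filter**
>
> 1. Partition $\{\psi=\ell\}$ into finitely many Borel cells of diameter at most $\rho$. Give each cell a list of all $4N$ maneuvers.
> 2. Apply $\pi_{\rm nom}$ until $\psi(x)=\ell$. Select the cell containing $x$.
> 3. Execute the first maneuver on the selected list. If afterwards $\psi(x)\ge\ell+\theta$, go to 2.
> 4. Otherwise, execute the opposite maneuver, delete the failed one from the list, and go to 3.
>
> The stage ends if the selected list is empty, or as soon as $|\psi(x)-\ell|=\Delta$ during steps 3 and 4. The next stage uses the level $\ell-\Delta$.

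The lists are the learned model, and each deletion is a *model update*. An *event* is the start of a leg or of a nominal phase.

**Proposition 1.** If the plant is $M$-bounded and $\ell$ is valid, then a stage entered with $\psi(x)\ge\ell$ never ends.

Every stage maintains $\psi\ge\ell-\Delta$ while it lasts. The controller therefore does not need to know which level is valid. It is enough that one of its stages satisfies Proposition 1.

### C. Probability of a Valid Level

We first bound the uncertainty that remains at one point after observing others.

**Lemma 1.** Let Assumption 2 hold and let $0<w\le\Delta/2$. Consider at most $K$ groups of at most $N$ points in $\mathcal X$. Suppose that distances are at least $w$ within groups and at least $\Delta/2$ between groups. For each entry of $G$, the conditional standard deviation at one point, given its values at the others, is at least
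$$\lambda(w)=w^N(c\Delta/K)^{KN}. \tag{5}$$
For a Matérn kernel one can instead take
$$\lambda(w)=cw^\nu, \tag{6}$$
even when conditioning on all values at distance at least $w$.

This is enough to make the failure bounds of different levels multiply, although the levels may be strongly correlated.

**Proposition 2.** Let Assumptions 1 and 2 hold, with $m\ge2$. Take $K$ levels in $(0,r)$ that are pairwise at least $\Delta$ apart. Let $\epsilon\in(0,1)$, and let $\lambda$ be as in Lemma 1. For a sufficiently small constant $c_0$, suppose that
$$\gamma=\frac{c_0\epsilon\lambda(\Delta/2)^2}{M},\qquad w=\frac{\gamma T}{2N},\qquad \eta\le\frac{c_0\epsilon\lambda(w)^2}{M}. \tag{7}$$
Then
$$\mathbb P(\text{the plant is $M$-bounded and none of the levels is valid})\le\epsilon^{K/3}.$$

### D. Almost Sure Safety and Exclusion of Zeno Behavior

For unconstrained inputs, use the stages
$$\ell_j=r2^{-j},\qquad \Delta_j=\ell_j/2,\qquad M_j=j,\qquad \eta_j=e^{-j^2},\qquad j\ge1. \tag{8}$$

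**Theorem 1.** Let Assumptions 1–3 hold.

(i) If $m\ge2$, then Algorithm 1 with (8) is safe with probability one. It applies $\pi_{\rm nom}$ whenever $\psi(x)\ge r$. Almost surely, its input is bounded on $[0,\infty)$, it makes finitely many model updates, and the gaps between distinct event times have a positive lower bound.

(ii) If $m=1$, then with positive probability no locally integrable input is safe from any initial state in $\mathcal C$.

The number of inputs needed is thus exactly two, whatever the state dimension. The bounds in (i) depend on the realized plant. The controller depends on the prior only through $\alpha$, so it needs no hyperparameters.

Priors often encode the kinematics $\dot q=v$ exactly, which violates Assumption 2. The guarantee persists if $\psi$ is compatible with these kinematics.

**Proposition 3.** Let $x=(q,v)\in\mathbb R^{2d}$ with $\dot q=v$, and let $m\ge2$. Let Assumptions 1 and 3 hold, and let Assumption 2 hold for the last $d$ rows of $f$ and $G$, as functions of $x$. Suppose that
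$$\psi(x)=0,\quad \nabla_v\psi(x)=0\quad\Longrightarrow\quad v^T\nabla_q\psi(x)>0. \tag{9}$$
Then, for small $r$, the conclusions of Theorem 1(i) hold after adding a coasting step to Algorithm 1.

Condition (9) involves no unknown function, and $d$ may be much larger than $m$.

### E. Optimal Risk under Input Constraints

Let $p(U)$ be the infimum, over all learning controllers with $|u(t)|\le U$, of the probability that the trajectory from $x_0$ is unsafe.

**Theorem 2.** Let Assumptions 1–3 hold with zero prior mean and $m\ge2$. The following hold for all sufficiently large $U$.

(a) For every kernel,
$$p(U)\le\exp\Big(-c\,\frac{\log^2U}{\log\log U}\Big).$$

(b) For the squared exponential kernel,
$$p(U)\ge\exp\Big(-C\,\frac{\log^2U}{\log\log U}\Big).$$
This bound also applies to controllers that know the plant.

(c) For a Matérn kernel with $\nu>1$, there is $\vartheta>0$, depending only on $\nu$, such that
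$$\exp\big(-CU^{2/(2\nu+1)}\big)\le p(U)\le\exp\big(-cU^{\vartheta}\big).$$

(d) If moreover $m\ge n$, then (c) holds with $\vartheta=2/(2\nu+1)$.

Algorithm 1 attains the upper bounds in (a) and (c) for every nominal law bounded by $U$.

To read these results as design rules, put $L=\log(1/\delta)$ for a target risk $\delta$. The squared exponential prior requires an amplitude $\exp(\Theta(\sqrt{L\log L}))$. A Matérn prior requires only a power of $L$, and exactly $\Theta(L^{\nu+1/2})$ when $m\ge n$. The rougher prior is safer because a loss of control authority is less likely to persist along a whole path to the boundary.

No CBF fixed in advance can certify these risks. At a given point of its zero level set, the event $\{\nabla\psi^Tf<-1,\ |\nabla\psi^TG|\le1/U\}$ already has probability at least $cU^{-m}$.

## IV. Worked Example

We illustrate the maneuvers by a direct calculation. Let
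$$\dot x=(u_1,\ u_2,\ x_1u_2-1),\qquad \psi(x)=1-|x|^2,$$
ignoring the scaling of $\psi$. At $x=-e_3$ we have $\dot\psi=-2$ for every input, so $\psi$ is not a CBF. However, (2) gives
$$b_{1,t}(x)=-2\big(x_2+(x_1+t)x_3\big),\qquad b_{2,t}(x)=-2(x_1-tx_3).$$
Both functions vanish for two distinct values of $t$ only at $x=0$. Hence every sphere around the origin is a valid level for small $\eta$. By Proposition 1, the filter keeps this plant in the unit ball without knowing its equations.

For second-order plants, $\psi=1-|q|^2-|q+v|^2$ satisfies (9), since $\nabla_v\psi=0$ gives $v=-q$ and $v^T\nabla_q\psi=2|q|^2$. Proposition 3 then enforces the position constraint $|q|\le1$ with two actuators in any dimension.

## V. Conclusions

Under nondegenerate GP priors and exact state measurements, two unconstrained inputs make a valid CBF unnecessary. For bounded inputs and centered priors, we have determined the order of the optimal log-risk for the squared exponential kernel with $m\ge2$, and for Matérn kernels with $m\ge n$.

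The exact Matérn exponent for $2\le m<n$ remains open. The maneuvers are fast, the constants are conservative, and sensor noise has not been treated. The results also do not cover priors that force the input fields to commute, such as second-order models whose input matrix depends only on position.

## Appendix

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$. Its squared norm is a constant multiple of $\int|\hat h|^2/S$, where $S$ is the spectral density. It contains all band-limited Schwartz functions, so it is dense in $C^1$ on every ball. We use the following facts about a centered Gaussian field $\zeta$ with Cameron–Martin space $\mathcal H$ [18].

- The support of its law is the closure of $\mathcal H$.
- Every almost surely finite measurable seminorm satisfies $\mathbb P(\|\zeta\|>M)\le Ce^{-cM^2}$ (Fernique).
- Among balls of a given radius, the centered one has the largest probability (Anderson).
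- If $E=-E$ and $h\in\mathcal H$, then $\mathbb P(\zeta\in h+E)\ge e^{-\|h\|_{\mathcal H}^2/2}\,\mathbb P(\zeta\in E)$ (Cameron–Martin).

### A. Proof of Proposition 1

Let $0\le t\le T$, and consider points within distance $1/2$ of $\mathcal C$. Since $MT\le1/16$, Gronwall's inequality gives
$$|D\varphi^i_t-I|\le\tfrac12,\qquad |(D\varphi^i_t)^{\pm1}|\le2,\qquad [(D\varphi^i_t)^{-1}]_\alpha\le1. \tag{10}$$
Consequently,
$$|X_{i,t}|\le2M,\qquad |b_{i,t}(x)-b_{i,t}(y)|\le8M|x-y|^\alpha\quad\text{if }|x-y|\le1. \tag{11}$$

Consider an intervention, meaning a run of steps 3 and 4, triggered at a point $x$. Call the trajectory from $x$ with the same inputs and with $f=0$ the *ideal* trajectory. A maneuver followed by its opposite returns the ideal trajectory exactly to $x$. It therefore stays within $3MT=3\Delta/16$ of $x$.

Multiply time by $a$. The intervention has at most $8N$ maneuvers, so its rescaled duration is at most $24NT$. On each leg the ideal velocity is $\pm g_1$ or $\pm g_2$, and the true velocity has the additional term $f/a$. The two trajectories therefore differ by at most
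$$\frac{24NMT}{a}e^{24NMT}\le\frac{2Ne^{2N}}{a}=\theta. \tag{12}$$
As $\theta\le\Delta/64$, the value $|\psi-\ell|$ never reaches $\Delta$.

Fix a point $z$ in each cell. By validity, some maneuver $(i,l,\pm)$ has $\pm b_{i,t_l}(z)\ge\eta$. Starting from any $x$ in this cell, the flow of $\pm X_{i,t_l}$ stays within $\rho+2Ms\le2\rho$ of $z$ for time $s$. By (11), $\pm b_{i,t_l}\ge\eta/2$ along this flow. The ideal maneuver thus ends with $\psi\ge\ell+2\theta$, and by (12) the true one ends with $\psi\ge\ell+\theta$. This maneuver is never deleted, so no list becomes empty. ∎

### B. Proof of Lemma 1

If $h\in\mathcal H$ vanishes on a set $B$, then the conditional standard deviation at $y$, given the values on $B$, is at least $|h(y)|/\|h\|_{\mathcal H}$. Indeed, that standard deviation is the distance in $\mathcal H$ from $k(\cdot,y)$ to the span of $\{k(\cdot,y'):y'\in B\}$, and $h$ is orthogonal to this span.

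Let $R=\operatorname{diam}\mathcal X$. Let $\phi$ be a real Schwartz function with $\phi(0)=1$ and spectrum in the unit ball. Taking the product over the other points $y'$, put
$$h(x)=\phi(x-y)\prod_{y'}\sin\frac{(y-y')^T(x-y')}{KNR\,|y-y'|}.$$
This function vanishes at every $y'$. Its spectrum lies in the ball of radius 2, and $\|h\|_{L^2}\le\|\phi\|_{L^2}$. Hence $\|h\|_{\mathcal H}\le C$. At $x=y$, each sine is at least $|y-y'|/(2KNR)$. There are at most $KN$ factors, of which at most $N$ come from the group of $y$. This gives (5).

For a Matérn kernel, $\mathcal H$ is the Sobolev space $H^{\nu+n/2}$. A rescaled smooth bump of height one, supported in the open ball of radius $w$ around $y$, has norm at most $Cw^{-\nu}$. This gives (6). ∎

### C. Proof of Proposition 2

We use the following consequence of successive conditioning. If each coordinate of a Gaussian vector in $\mathbb R^d$ has conditional standard deviation at least $\lambda$ given the others, then all coordinates lie in $[-y,y]$ with probability at most $(y/\lambda)^d$.

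Every invalid level set contains a point $x$ of one of three types:

- type 0, where $|g_1(x)|,|g_2(x)|<\gamma$;
- type $i\in\{1,2\}$, where $|g_i(x)|\ge\gamma$ and $|b_{i,t_l}(x)|<\eta$ for all $l$.

If no level is valid, then some $K'=\lceil K/3\rceil$ levels contain points of the same type. There are at most $3\cdot8^{K'}$ choices of the type and of these levels. Fix one choice.

*Type 0.* In each level set, take a $(\gamma/M)$-net with at most $C(M/\gamma)^n$ points. If the plant is $M$-bounded, each net has a point where $|g_1|,|g_2|\le2\gamma$. Points on different levels are at least $\Delta$ apart. Lemma 1 and a union bound over tuples of net points bound the probability by
$$\Big[C\Big(\frac M\gamma\Big)^n\Big(\frac{\gamma}{\lambda(\Delta/2)}\Big)^{2n}\Big]^{K'}\le(Cc_0\epsilon)^{K'}.$$

*Type $i$.* Condition on a field $g_i$ that satisfies its bounds with constant $M$. This fixes the flow $\varphi^i$ and leaves the law of $g_{i'}$ unchanged. In each set $\{\psi=\ell,\ |g_i|\ge\gamma\}$, take a net of mesh $(\eta/(8M))^{1/\alpha}$ with at most $C(M/\eta)^{N/2}$ points. If the plant is $M$-bounded, then by (11) each net has a point where $|b_{i,t_l}|\le2\eta$ for all $l$.

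Fix one net point $x$ on each level, and consider the points $\varphi^i_{t_l}(x)$. The velocity $g_i(\varphi^i_t(x))=D\varphi^i_t(x)g_i(x)$ has component at least $\gamma/2$ in the direction of $g_i(x)$, by (10). Points arising from the same $x$ are therefore at least $\gamma T/(2N)=w$ apart. Points arising from different levels are at least $\Delta-2MT\ge\Delta/2$ apart.

Each coefficient has the form
$$b_{i,t_l}(x)=\xi^Tg_{i'}(\varphi^i_{t_l}(x)),\qquad \xi=D\varphi^i_{t_l}(x)^{-T}\nabla\psi(x),$$
where $\xi$ is fixed and $|\xi|\ge c$. By Lemma 1, its conditional standard deviation is at least $c\lambda(w)$, even given all of $g_{i'}$ at the other points. The probability is thus at most
$$\Big[C\Big(\frac M\eta\Big)^{N/2}\Big(\frac{\eta}{\lambda(w)}\Big)^{N}\Big]^{K'}\le(Cc_0\epsilon)^{K'}.$$

For small $c_0$, the sum over all choices is at most $\epsilon^{K'}\le\epsilon^{K/3}$. ∎

### D. Proof of Theorem 1

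(i) Apply Proposition 2 to stage $j$ with $K=1$ and $\epsilon=e^{-j}$. By (5), the upper bound on $\eta$ in (7) is at least $e^{-Cj}$. Hence $\eta_j$ is admissible for large $j$. The plant is also $j$-bounded with probability tending to one. The hypotheses of Proposition 1 therefore hold at stage $j$ with probability tending to one, and so almost surely they hold at some stage. Only finitely many stages are then entered.

Each stage maintains $\psi\ge\ell_j/2$, intervenes only where $\psi<r$, has a finite amplitude, and can make only finitely many deletions. Within a stage, a completed leg lasts at least $\min\{s,T/N\}/a$. A nominal phase that follows a successful maneuver lasts at least $\theta/(1+\max_{\mathcal C}|f+G\pi_{\rm nom}|)$. Each stage has at most two other intervals, namely its first nominal phase and an interrupted leg. The gaps between distinct event times are thus bounded below, and the solution exists for all time.

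(ii) Fix a large ball containing $\mathcal X$. For any $\epsilon>0$, with positive probability $\|g_1-e_1\|_{C^1}\le\epsilon$ and $|f-e_2|\le\epsilon$ on this ball. Let $H(x)$ be the second coordinate of the point where the $g_1$-orbit through $x$ meets $\{x_1=0\}$ inside the ball. For small $\epsilon$, the implicit function theorem shows that $H$ is $C^1$ on $\mathcal X$, with $\nabla H^Tg_1=0$ and $|\nabla H-e_2|\le1/4$. Then $\dot H=\nabla H^Tf\ge1/2$ for every input. Since $H$ is bounded on $\mathcal C$, no trajectory is safe. ∎

### E. Proof of Proposition 3

By (9) and compactness, for small $r$ there is $\kappa\in(0,1)$ such that, on $\{0\le\psi\le r\}$,
$$|\nabla_v\psi|\le2\kappa\quad\Longrightarrow\quad v^T\nabla_q\psi\ge3\kappa.$$

If $|\nabla_v\psi|<\kappa/M$ at a trigger, replace steps 3 and 4 by the input $u=0$ for time $\tau=\kappa\Delta/(2M^2)$, keeping the stopping rule. Return to step 2 if $\psi$ has gained at least $\kappa\tau$, and otherwise end the stage. For an $M$-bounded plant, the state moves by at most $\min\{\Delta/2,\kappa/M\}$ while coasting. Hence $|\nabla_v\psi|\le2\kappa/M$ and $\dot\psi\ge3\kappa-2\kappa$, so this step succeeds.

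Cells and validity are now needed only on $\{\psi=\ell,\ |\nabla_v\psi|\ge\kappa/M\}$. Repeat Appendix C with $K=1$.

For type 0, the level sets are uniformly regular hypersurfaces, so nets of size $C(M/\gamma)^{n-1}$ suffice. The two columns have $2d=n$ random entries, and the probability is at most $CM^{n-1}\gamma$.

For type $i$, the flows fix $q$, so $D\varphi^i_t$ preserves the velocity subspace. The velocity part of $\xi$ therefore has norm at least $\kappa/(2M)$. The probability is at most $C(M^3\eta/\lambda(w)^2)^{N/2}$, where $w=\gamma T/(2N)$.

With (8) and $\gamma=e^{-j}$, both bounds tend to zero. The proof of Theorem 1(i) then applies, with $\tau$ and $\kappa\tau$ as an additional leg duration and gain. ∎

### F. Proof of the Upper Bounds in Theorem 2

Use $K$ levels
$$\Delta=\frac r{K+2},\qquad \ell_j=(K+1-j)\Delta,\qquad j=1,\dots,K.$$
Run Algorithm 1 on these levels with a common $M$ and with equality in (7). Apply $u=0$ if the last stage ends. By Propositions 1 and 2 and Fernique's theorem, the failure probability is at most
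$$\epsilon^{K/3}+Ce^{-cM^2}. \tag{13}$$

*Part (a).* Take $M=K^2$ and $\epsilon=K^{-K}$. By (5) and (7), the numbers $\gamma,w,\eta$ are all at least $K^{-CK}$. Thus $a\le K^{CK}$ by (4), and we can arrange $a\le U$ with $K\asymp\log U/\log\log U$. The bound (13) is at most $\exp(-cK^2\log K)$, as required.

*Part (c).* Take $M=K$ and $\epsilon=e^{-3}$. By (6) and (7),
$$\gamma\asymp K^{-2\nu-1},\qquad w\asymp K^{-2\nu-3},\qquad \eta\asymp K^{-4\nu^2-6\nu-1}.$$
Hence $a\le CK^{1/\vartheta}$ with $1/\vartheta=(1+1/\alpha)(4\nu^2+6\nu+3)$. The bound (13) is at most $e^{-cK}$. Choose $K\asymp U^\vartheta$.

*Part (d).* Use only the first $n$ inputs, so that $G$ is square. Put $A=\sqrt K$ and $\sigma=c_1K^{-\nu}$ with $c_1$ small. For $j=1,\dots,K$, apply $u=0$ until $\psi=\ell_j$, and call the resulting state $z_j$. Then try to hold the state near $z_j$ as follows.

Apply $0,e_1,\dots,e_n$ for a short time $\tau$ each. Form an estimate $\hat G$ by subtracting the first difference quotient of the state from the others. Abandon the attempt if $\sigma_{\min}(\hat G)<\sigma/2$. Otherwise, in each further period of length $\tau$, hold
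$$u=-4A\hat G^{-1}e,$$
where $e$ is the unit vector from $z_j$ to the sampled state, or zero if they coincide. Abandon the attempt also if $|x-z_j|$ ever reaches $\Delta/4$. All inputs satisfy $|u|\le8A/\sigma\le CK^{\nu+1/2}$.

Suppose that $f$ and $G$ have $C^1(\mathcal X)$ norm at most $A$, and that $\sigma_{\min}(G(z_j))\ge\sigma$. Then $|\hat G-G(z_j)|\le CA^2\tau$, and probing moves the state by at most $2(n+1)A\tau$. As long as $|x-z_j|\le(2n+10)A\tau$,
$$|\dot x+4Ae|\le A+CA^3\tau/\sigma\le2A,$$
provided that $\tau$ is small in terms of $K$. Successive sampled distances to $z_j$ therefore obey
$$d^+\le|d-4A\tau|+2A\tau\le\max\{d,6A\tau\},$$
and the state moves by at most $6A\tau$ between samples. By induction, the attempt is never abandoned when $\tau$ is small.

Let $\mathcal F_j$ be generated by $f$ and by the values of $G$ on $\{\psi\ge\ell_j+\Delta/2\}$. Before $z_j$ is reached, nonzero inputs are applied only in this region. The event that $z_j$ is reached, the point $z_j$, and the earlier matrices $G(z_1),\dots,G(z_{j-1})$ are therefore $\mathcal F_j$-measurable.

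By (6), the entries of $G(z_j)$ are conditionally independent Gaussians with standard deviations at least $c\Delta^\nu$. If $\sigma_{\min}(G(z_j))<\sigma$, then some column lies within $\sqrt n\,\sigma$ of the span of the others. This has conditional probability at most $C\sigma/\Delta^\nu\le1/2$.

Failure requires all $K$ attempts to be abandoned, so its probability is at most $2^{-K}+Ce^{-cK}$. Choose $K\asymp U^{2/(2\nu+1)}$. ∎

### G. Proof of Theorem 2(b)

Translate and rescale so that $x_0=0$ and $k(x,y)=e^{-|x-y|^2/2}$. Enlarge $\mathcal X$ to a ball centered at the origin, and write $x=(\bar x,x_n)$. Each entry of the plant is a constant multiple of a field
$$\zeta(x)=\sum_{\beta\in\mathbb N_0^n}Z_\beta\,\frac{x^\beta e^{-|x|^2/2}}{\sqrt{\beta!}}$$
with independent standard normal $Z_\beta$. The basis functions are orthonormal in $\mathcal H$ and have $C^2(\mathcal X)$ norm at most $C^{|\beta|+1}/\sqrt{\beta!}$.

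Put $\epsilon=U^{-3}$ and $J=\lceil C_1\log U/\log\log U\rceil$. Consider the symmetric event on which

- $|Z_\beta|\le\epsilon$ whenever $\beta_1+\dots+\beta_{n-1}\le1$ and $\beta_n\le J$;
- $|Z_\beta|\le2^{|\beta|}$ for all other $\beta$.

Its probability is at least $c(c\epsilon)^{n(J+1)}$, and on it $\|\zeta\|_{C^2(\mathcal X)}\le C$.

Terms with $\beta_1+\dots+\beta_{n-1}\ge2$ vanish together with their gradients on the axis $\bar x=0$. For large $C_1$, the remaining terms with $\beta_n>J$ have total $C^1$ norm at most $\epsilon$. Thus $|\zeta|+|\nabla\zeta|\le C\epsilon$ on the axis, and
$$|\zeta(x)|\le C(\epsilon+|\bar x|^2)\quad\text{on }\mathcal X. \tag{14}$$

The entries of $f^0(x)=e^{-|x|^2/2}(-\bar x,1)$ lie in $\mathcal H$. By the Cameron–Martin inequality, all entries of $G$ and of $f-f^0$ satisfy (14) with probability at least $e^{-CJ\log U}$.

On this event, consider the tube $|\bar x|\le U^{-3/2}$ inside $\mathcal X$. There, every admissible input gives $|\dot x-f^0(x)|\le CU^{-2}$. On the side of the tube, $f^0$ points inward with speed at least $cU^{-3/2}$. For large $U$, the state cannot cross this side, and $\dot x_n\ge c$. Hence every admissible trajectory leaves $\mathcal C$. ∎

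### H. Proof of the Lower Bound in Theorem 2(c)

We make the drift large and make $G$ small only along the path that the controller takes. Since this path depends on $G$, we first split $G$ into independent local pieces.

*Step 1: Decomposition.* Rescale space so that $S(\xi)\propto(1+|\xi|^2)^{-\nu-n/2}$. Following [16], take a nonzero, real, even Schwartz function $\chi$ on $\mathbb R$ with spectrum in $[-1,1]$. A change of variables gives
$$S(\xi)=c\int_0^\infty t^{2\nu+n-1}\chi\big(t\sqrt{1+|\xi|^2}\big)^2\,dt.$$

Define $\phi_t$ by $\hat\phi_t(\xi)=\chi(\sqrt{t^2+|\xi|^2})$. This transform extends to an entire function bounded by $Ce^{|\operatorname{Im}\xi|}$. By the Paley–Wiener theorem, $\phi_t$ is supported in the unit ball. Each of its $C^p$ norms is bounded uniformly in $t$ and decays faster than any power of $t$. Comparing spectral densities, each entry of $G$ can be represented as
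$$c\int_0^\infty\!\!\int_{\mathbb R^n}t^{\nu-(n+1)/2}\,\phi_t\Big(\frac{x-y}{t}\Big)\,W(dy\,dt),$$
with independent white noises $W$.

Fix $J\ge1$, and split the domain of integration into the following regions:

- the region $t>1$, which gives the *top piece*;
- $Q\times(2^{-j-1},2^{-j}]$, for $0\le j<J$ and each dyadic cube $Q$ of side $2^{-j}$;
- $Q\times(0,2^{-J}]$, for each dyadic cube $Q$ of side $2^{-J}$.

This writes $G$ as a sum of independent matrix-valued pieces. The piece $G_Q$ is supported in the closed tripled cube $3Q$. Only finitely many of these cubes meet $\mathcal X$, and we consider only those.

*Step 2: Small pieces.* Let $Y$ be a centered Gaussian field on a fixed cube with $\mathbb E\|Y\|_{C^p}\le C$. For $\epsilon\le1$,
$$\mathbb P(\sup|Y|\le\epsilon)\ge\exp(-C\epsilon^{-n/p}). \tag{15}$$
Indeed, $Y$ lies in a fixed $C^p$ ball with probability at least $1/2$. That ball is covered by $\exp(C\epsilon^{-n/p})$ uniform balls of radius $\epsilon$ [19, Theorem 2.7.1], and Anderson's inequality applies.

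Fix an integer $p\ge2n(\nu+1)$. For $j<J$, the rescaled piece $2^{j\nu}G_Q(2^{-j}\cdot)$ has derivatives of each order with uniformly bounded variance. By Sobolev embedding, (15) applies to it. Call $G_Q$ *small* if
$$\sup|G_Q|\le2^{-J\nu}2^{-(J-j)}.$$
Its probability $\pi_Q$ of being small satisfies
$$-\log\pi_Q\le C2^{(J-j)/2}. \tag{16}$$

For $j=J$, the rescaled piece has bounded variance, and its increments have variance at most $C|x-y|^2$ because $\nu>1$. Its expected supremum is therefore bounded, by Dudley's entropy bound. Call it small if $\sup|G_Q|\le C2^{-J\nu}$, with $C$ chosen so that $\pi_Q\ge1/2$. Then (16) holds here too.

The top piece is smooth. Call it small if it is at most $2^{-J\nu}$ on $\mathcal X$. By (15), this has probability at least $\exp(-C2^{J/2})$.

Tripled cubes of one generation have bounded overlap. Hence $|G|\le C_22^{-J\nu}$ on $\mathcal X$ when all pieces are small.

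*Step 3: Large drift.* Choose $J$ with $2^J\asymp U^{2/(2\nu+1)}$, and put $A=4C_2U2^{-J\nu}$. Then $A^2\asymp2^J$. Take $h\in\mathcal H$ with $|h-1|\le1/8$ on $\mathcal X$. The Cameron–Martin inequality, applied with the shift $Ahe_1$, gives
$$\mathbb P\big(|f-Ae_1|\le A/4\text{ on }\mathcal X\big)\ge e^{-CA^2}. \tag{17}$$
Fix such an $f$, a learning controller, and its seed.

*Step 4: Adaptivity.* Let $\mathbb Q$ be the law under which every piece is conditioned to be small. Under $\mathbb Q$, we have $|\dot x-Ae_1|\le A/2$ in $\mathcal X$. The state therefore reaches distance $1/2$ from $\mathcal C$ along a path of length at most $C$. Such a path meets at most $C2^j$ tripled cubes of generation $j$.

For a set $I$ of pieces containing the top piece, let $E_I$ be the event that

- the state reaches distance $1/2$ from $\mathcal C$;
- the tripled cubes met up to that time are exactly those indexed by $I$;
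- all pieces in $I$ are small.

These events are disjoint, and $\sum_I\mathbb Q(E_I)=1$. On $E_I$, the pieces outside $I$ vanish on a neighborhood of the path, whatever their values. By Definition 1, changing them does not change the path. Thus $E_I$ depends only on the pieces in $I$, and independence gives
$$\mathbb P(E_I)=\mathbb Q(E_I)\,\mathbb P(\text{all pieces in }I\text{ are small}).$$

If $\mathbb Q(E_I)>0$, then by (16) the last factor is at least
$$\exp\Big(-C\sum_{j=0}^J2^j\,2^{(J-j)/2}\Big)\ge e^{-C2^J}.$$
Summing over $I$, the conditional failure probability is at least $e^{-C2^J}$. Integrating over the seed and over the event (17) gives $p(U)\ge\exp(-CU^{2/(2\nu+1)})$. ∎
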